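\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ev}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\bf Identifying the Dynamics of a System from a Population of Similar Systems: An All-or-Nothing Law for the Rollout Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider identifying an $n$-dimensional linear system from $N_p$ different systems that are scattered around it, each of which supplies $m$ rollouts of length $T$. If the systems were identical, the optimal mean squared error would be of order $n^2/(N_pmT)$. We show that in a large population of stable systems, any amount of heterogeneity replaces this rate by an all-or-nothing law. When $mT\le cn$, the minimax error is of order $n^2/(N_pm)$. No estimator then improves by more than a constant factor on one that discards everything after the first transition of each rollout. When $mT\ge Cn$, the minimax error is of order $n^2/(N_pmT)$, so heterogeneity costs only a constant factor. The second rate holds for populations of size up to $\exp(c\sqrt{mT})$, and for all sizes if $m\ge2$ and $mT\ge Cn\log n$. We also find the minimax rate when the true system supplies data of its own and the population is not centered on it. The lower bound holds with fully observed states and known Gaussian noise. Its proof builds a population in which state variables act as hidden confounders for one another.
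\end{abstract}

\section{Introduction}

Models used for prediction and control are often fitted to recorded trajectories, and a large recent literature asks how much data this takes. For fully observed linear systems, finite sample guarantees are available both for one long trajectory \cite{simchowitz} and for many independent ones \cite{dean}. Tu, Frostig and Soltanolkotabi \cite{tu} showed that, once there are enough trajectories, the error is governed by the total number of transitions. A late transition is then worth as much as an early one.

These results concern data from one system. In practice, many trajectories often come from many systems, such as the vehicles in a fleet or the subjects in a study. Xin, Ye, Chiu and Sundaram \cite{xin22}, whose examples include the animals in a herd, proposed weighted least squares for exploiting data from a similar system. Their bound contains a bias that does not decrease with the amount of auxiliary data. They also point out that it does not capture the benefit of longer rollouts. For one auxiliary system, this benefit was established in \cite{xin23}. Wang, Toso and Anderson \cite{fedsysid} extended the setting to many systems, again with a bias proportional to the heterogeneity. Two questions remain. If the auxiliary systems deviate from the true one in different directions, can the deviations be averaged out? If so, how much is each auxiliary transition worth?

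The first question has a long history in the econometrics of dynamic panels. Pooled least squares is inconsistent for the average dynamics \cite{pesaransmith}, and the average of individual least squares estimates needs $N_p/T^2\to0$ for its bias to be negligible \cite{hsiao}. Short panels of scalar autoregressions are treated in \cite{pesaranyang}, and higher-order bias corrections for heterogeneous coefficients in \cite{bonhomme}. Chamberlain \cite{chamberlain} and Lee \cite{lee} show that the average coefficient need not be identified at all when the noise and the initial conditions are subject only to moment restrictions. That obstruction is absent from the Gaussian model of \cite{xin22,fedsysid}, where the first transition already identifies the average. To our knowledge, the optimal rate in this model was not known, and no threshold in the state dimension had been found for it.

In this paper we answer both questions. The deviations can be averaged out, and the value of the auxiliary data depends on whether the number of transitions \emph{per system}, $mT$, is below or above the state dimension $n$. Below a constant multiple of $n$, a system is worth only $m$ transitions, one for each restart. Above a larger multiple, it is worth all $mT$ of them. With one rollout per system, the error is therefore flat in $T$ up to order $n$, and then falls by a factor of order $n$ while $T$ grows by a constant factor. Thus the lack of improvement with $T$, which in \cite{xin22} was a limitation of the analysis, is unavoidable for a population.

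The lower bound is the main contribution. It belongs to the traditions of higher-order information bounds \cite{bhatt} and moment-matching priors \cite{lns}. The new ingredient is an explicit combination of path-shaped systems that cancels the effect of one entry of the state matrix on the likelihood, except near the ends of the rollouts. The upper bounds build on known ideas: estimating an inverse covariance through averages over distinct samples \cite{robins,kong}, and online decorrelation \cite{deshpande}. One moment inequality, applied once in the state space and once along the time axis, locates the threshold from both sides with no logarithmic loss.

\section{Mathematical notation and terminology}

The spectral, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbol $\top$ denotes the transpose, without conjugation. For a random matrix or scalar $X$, let $\|X\|_{L^2}=(\Ex\|X\|_F^2)^{1/2}$. The point mass at $A$ is $\delta_A$, and $|\mu|$ is the total variation measure of a signed measure $\mu$. The positive constants $c,C$ may change from line to line. They depend only on the stability parameters $\kappa,\rho$ defined below, as do the constants implied by $\asymp$. We assume throughout that $n$ exceeds a sufficiently large constant of the same kind.

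\section{Problem formulation and algorithm}

Let $0\le p\le n$ and $d=n+p$. A \emph{rollout} of the system $\Theta=[A\ \ B]\in\R^{n\times d}$ is a trajectory
\begin{equation}\label{eq:sys}
x_{t+1}=\Theta z_t+w_t,\qquad z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad 0\le t<T,
\end{equation}
where $x_0$, the inputs $u_t$ and the noise vectors $w_t$ are independent standard Gaussian vectors. States and inputs are observed. This is the model of \cite{xin22} with unit variances.

Fix $\kappa\ge1$ and $\rho\in(0,1)$. Let $\cS$ be the set of systems with $\|B\|\le\kappa$ and $\|A^j\|\le\kappa\rho^j$ for all $j\ge0$. Put $\Lambda=\kappa^2(1+\kappa^2)/(1-\rho^2)$. Unrolling \eqref{eq:sys} shows that, for $\Theta\in\cS$,
\begin{equation}\label{eq:cov}
\|\Theta\|\le2\kappa,\qquad I\preceq\Ex z_tz_t^\top\preceq\Lambda I,\qquad \|\Ex z_sz_t^\top\|\le C\rho^{|s-t|}.
\end{equation}
The same bounds hold for $s,t\ge1$ if the trajectory starts from $x_0=0$.

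We observe $N_r\ge0$ rollouts of the true system $\bar\Theta$, and $m\ge1$ rollouts of each auxiliary system $\Theta_1,\dots,\Theta_{N_p}$. All rollouts are independent. The number of transitions per auxiliary system is
\[
L=mT.
\]
All the systems are unknown elements of $\cS$, and they satisfy
\begin{equation}\label{eq:class}
\max_i\|\Theta_i-\bar\Theta\|\le\varepsilon,\qquad \|\Theta_{\av}-\bar\Theta\|_F\le\eta,\qquad\text{where }\ \Theta_{\av}=\frac1{N_p}\sum_{i=1}^{N_p}\Theta_i .
\end{equation}
Here $\varepsilon\in(0,\rho]$ measures the heterogeneity of the population and $\eta\in[0,\varepsilon\sqrt n]$ its systematic offset. The case $N_r=0$, $\eta=0$ is the problem of learning the average dynamics. We study the minimax error
\[
\cR=\inf_{\tilde\Theta}\ \sup\ \Ex\|\tilde\Theta-\bar\Theta\|_F^2 .
\]
The supremum is over all systems in $\cS$ that satisfy \eqref{eq:class}. The estimator $\tilde\Theta$ may use all the data, as well as $\kappa,\rho,\varepsilon,\eta$.

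Each of our three estimators of $\Theta_{\av}$ computes a local estimate for every auxiliary system and averages the results. The first local estimate uses only the first transition of each rollout:
\begin{equation}\label{eq:first}
\tilde\Theta^{\rm first}=\frac1m\sum_{\text{rollouts}}x_1z_0^\top .
\end{equation}
The second, given in Algorithm~\ref{alg}, is meant for $L\ge Cn$. It replaces the inverse Gram matrix in least squares by a Neumann series whose factors come from distinct blocks of data.

\begin{algorithm}[ht]
\caption{Identification from a Population of Systems}\label{alg}
\begin{algorithmic}[1]
\State For each auxiliary system, carry out steps 2--4.
\State If $m\ge T$, set $g=T$ and call each rollout a block. Otherwise set $g=\lfloor\sqrt L/2\rfloor$, cut each rollout into $\lfloor T/(2g)\rfloor$ consecutive stretches of $2g$ transitions, and call the second half of each stretch a block. Discard at most one block so that their number is even, say $2\nu$.
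\State For block $i$, compute $G_i=g^{-1}\sum_t z_tz_t^\top$ and $S_i=g^{-1}\sum_t x_{t+1}z_t^\top$.
\State Set $j_*=\lfloor\sqrt L/16\rfloor$. The local estimate is $S\Omega$, where
\[
S=\frac1\nu\sum_{i=\nu+1}^{2\nu}S_i,\qquad
\Omega=\frac1\Lambda\sum_{j=0}^{j_*-1}\ \operatorname*{average}_{i_1,\dots,i_j\le\nu\ \text{distinct}}\ \Big(I-\frac{G_{i_1}}\Lambda\Big)\cdots\Big(I-\frac{G_{i_j}}\Lambda\Big).
\]
\State Average the local estimates, and project onto the Frobenius ball of radius $2\kappa\sqrt n$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is not computationally efficient. The third local estimate takes $O(Ld^2)$ operations, but it needs $m\ge2$ and a logarithmic factor more data. List the $L'=(m-1)T$ transitions of the first $m-1$ rollouts in order as $(z_t,x_t^+)$, $1\le t\le L'$. Let $(z_0',x_1')$ be the first transition of the last rollout. Put
\[
\lambda_*=8\Lambda(d+\log L),\qquad t_*=\lceil L'/2\rceil,\qquad \lambda_t=\lambda_*+\tfrac13\max\{t_*-t,0\}.
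\]
Starting from $R_0=I_d$, define
\begin{equation}\label{eq:rec}
h_t=\frac{R_{t-1}^\top z_t}{\max\{\lambda_t,\|z_t\|^2\}},\qquad R_t=R_{t-1}-z_th_t^\top,\qquad
\tilde\Theta^{\rm rec}=\sum_{t=1}^{L'}x_t^+h_t^\top+x_1'z_0'^\top R_{L'} .
\end{equation}

\begin{remark}
The recursion \eqref{eq:rec} is a variant of the $W$-decorrelation of \cite{deshpande}. The decreasing sequence $\lambda_t$ avoids a logarithmic loss in the variance, and the independent last term makes the estimate exactly unbiased.
\end{remark}

\section{Analysis of the System Identification Error}

We first prove a moment inequality and use it to analyze the estimators. We then build the populations needed for the lower bound, and finally combine the two sides.

\subsection{Intermediate Results}

Let $E$ be a formal symbol that does not commute with matrices. A \emph{monomial of degree $r$} is an expression $M_0EM_1\cdots EM_r$ with coefficients $M_j\in\R^{D\times D}$. We identify it with the tensor $M_0\otimes\dots\otimes M_r$, and multiply monomials by concatenation. Given random $D\times D$ matrices $H_1,\dots,H_\nu$ and $r\le\nu$, define
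\[
\ev{M_0EM_1\cdots EM_r}=\operatorname*{average}_{i_1,\dots,i_r\ \text{distinct}}M_0H_{i_1}M_1\cdots H_{i_r}M_r ,
\]
and extend $\ev{\cdot}$ linearly to sums of monomials.

\begin{lemma}\label{lem:moment}
Let $\zeta_1,\dots,\zeta_g\in\R^D$ be jointly Gaussian and centered. Put $\Sigma_{st}=\Ex\zeta_s\zeta_t^\top$ and $\omega=g^{-2}\sum_{s,t}\|\Sigma_{st}\|^2$. Let $H_1,\dots,H_\nu$ be independent copies of $H=g^{-1}\sum_t(\zeta_t\zeta_t^\top-\Sigma_{tt})$. Then
\[
\big\|\ev{M_0EM_1\cdots EM_r}\big\|_{L^2}^2\le\Big(\min_j\rank M_j\Big)\prod_{j=0}^r\|M_j\|^2\ \prod_{j=1}^r\frac{\omega(D+2j)}{\nu-j+1}.
\]
\end{lemma}

\begin{proof}
Write $X(i)=M_0H_{i_1}M_1\cdots H_{i_r}M_r$. If some index occurs in only one of the tuples $i,i'$, then $\Ex\tr(X(i)X(i')^\top)=0$. The left side therefore equals
\[
\frac1{\nu(\nu-1)\cdots(\nu-r+1)}\sum_\pi\Ex\tr\big(X(1,\dots,r)X(\pi)^\top\big),
\]
where $\pi$ runs over the permutations of $(1,\dots,r)$. Each $H_j$ occurs twice in each term. By Isserlis' formula,
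\[
\Ex H_{ab}H_{a'b'}=g^{-2}\sum_{s,t}\big[(\Sigma_{st})_{aa'}(\Sigma_{st})_{bb'}+(\Sigma_{st})_{ab'}(\Sigma_{st})_{ba'}\big].
\]
Fix $\pi$. For each $j$, fix times $(s_j,t_j)$ and one of these two pairings. Summing over all matrix indices gives a product of traces, in which each $M_j$ and each $\Sigma_{s_jt_j}$ occurs twice, possibly transposed.

To count the traces, mark $2r+2$ points: the two outer indices of the first factor $X(1,\dots,r)$, and the row and column index of each $H_j$ in it. The matrices $M_j$ of the first factor join these points in a perfect matching $\mathfrak m_0$. The chosen pairings identify the indices of the second factor with the same points, so its matrices $M_j$ give another perfect matching $\mathfrak m$. The traces correspond to the cycles of $\mathfrak m_0\cup\mathfrak m$; let ${\rm cyc}(\mathfrak m)$ be their number. Following $\mathfrak m$ from the left outer index recovers both $\pi$ and the pairings, so no matching arises twice.

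Each trace is at most $D$ times the product of the norms of its factors, in absolute value. In one trace that contains an $M_j$ of least rank, $D$ can be replaced by that rank. Summing over the times produces the factor $\omega^r$. Finally, the sum over all perfect matchings is
\[
\sum_{\mathfrak m}D^{{\rm cyc}(\mathfrak m)}=D(D+2)\cdots(D+2r),
\]
because both sides equal $\Ex\|\zeta\|^{2r+2}$ for $\zeta\sim\mathcal N(0,I_D)$.
\end{proof}

The next two results bound the error of the estimators.

\begin{proposition}\label{prop:alg}
There are constants $C_1,c_1$ such that, if $L\ge C_1n$ and $N_p\le\exp(c_1\sqrt L)$, the output $\tilde\Theta$ of Algorithm~\ref{alg} satisfies
\[
\Ex\|\tilde\Theta-\Theta_{\av}\|_F^2\le\frac{Cn^2}{N_pL}\qquad\text{for all }\Theta_1,\dots,\Theta_{N_p}\in\cS .
\]
\end{proposition}

\begin{proof}
In both cases of step 2, we have $\nu g\ge L/16$ and $\nu\ge\sqrt L/8\ge2j_*$.

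We first work under an \emph{ideal law} in which the blocks of each system are i.i.d. If $m\ge T$, this is the actual law. Otherwise, we let each stretch start afresh from the zero state.

Fix one system $\Theta$, and put $\Gamma=\Ex G_i$, $H_i=G_i-\Gamma$ and $F=I-\Gamma/\Lambda$. Then $\Ex S=\Theta\Gamma$. By \eqref{eq:cov}, $\|F\|\le1-1/\Lambda$, and Lemma~\ref{lem:moment} applies with $D=d$ and $\omega\le C/g$. We have
\[
\Omega=\Lambda^{-1}\sum_{j<j_*}\ev{(F-E/\Lambda)^j},\qquad \Ex\Omega=\Gamma^{-1}(I-F^{j_*}).
\]
The sum of $\prod_j\|M_j\|$ over the monomials of degree $r$ in this expression is at most
\[
\Lambda^{-1-r}\sum_{j\ge r}\binom jr(1-1/\Lambda)^{j-r}=1 .
\]
In the last product of Lemma~\ref{lem:moment}, the first factor is at most $Cd/L$. The others are at most $C(d+\sqrt L)/L\le1/4$ if $C_1$ is large. Summing over $r\ge1$ gives
\[
\|\Omega-\Ex\Omega\|_{L^2}\le Cd/\sqrt L,\qquad\text{and hence}\qquad\|\Omega\|_{L^2}^2\le Cd .
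\]
For fixed $v$, Isserlis' formula and \eqref{eq:cov} show that each coordinate of $Sv$ has variance at most $C\|v\|^2/(\nu g)$. Since $S$ and $\Omega$ are independent,
\[
\|S\Omega-\Ex S\Omega\|_{L^2}\le\|(S-\Theta\Gamma)\Omega\|_{L^2}+\|\Theta\Gamma(\Omega-\Ex\Omega)\|_{L^2}\le Cn/\sqrt L .
\]
The bias is $-\Theta F^{j_*}$. The projection in step 5 does not increase the error. Under the ideal law, the mean squared error is therefore at most $Cn^2/(N_pL)+Cne^{-2j_*/\Lambda}$.

It remains to compare the two laws when $m<T$. Starting a stretch from $x$ instead of $0$ shifts the first state of its block by $A^gx$. That state has covariance at least $I$, so the Kullback--Leibler divergence for the block is at most $\|A^gx\|^2/2$. By the chain rule and convexity, the divergence between the laws of all the blocks is at most $CN_pLn\rho^{2g}$. The loss is bounded by $16\kappa^2n$, so by Pinsker's inequality its expectation changes by at most $Cn\sqrt{N_pLn}\,\rho^g$. For small $c_1$, this term and the squared bias are both at most $Cn^2/(N_pL)$.
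\end{proof}

\begin{proposition}\label{prop:unbiased}
The local estimates \eqref{eq:first} and \eqref{eq:rec} are unbiased for every $\Theta$. For $\Theta\in\cS$, we have $\Ex\|\tilde\Theta^{\rm first}-\Theta\|_F^2\le Cn^2/m$. If also $m\ge2$ and $L\ge C_1n\log n$, with $C_1$ large enough, then $\Ex\|\tilde\Theta^{\rm rec}-\Theta\|_F^2\le Cn^2/L$.
\end{proposition}

\begin{proof}
We have $\Ex x_1z_0^\top=\Theta$. For a fixed matrix $R$, we also have $\Ex\|x_1z_0^\top R\|_F^2\le(n+3\|\Theta\|_F^2)\|R\|_F^2$. This proves the claims about \eqref{eq:first}.

Since $\sum_tz_th_t^\top=I-R_{L'}$,
\[
\tilde\Theta^{\rm rec}-\Theta=\sum_tw_th_t^\top+(x_1'z_0'^\top-\Theta)R_{L'},
\]
where $w_t=x_t^+-\Theta z_t$. Here $\|R_t\|\le1$, and $h_t$ is a bounded function of $z_1,\dots,z_t$. The terms on the right are thus martingale differences. The estimate is unbiased, and for $\Theta\in\cS$ its mean squared error is at most
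\begin{equation}\label{eq:recvar}
n\sum_t\Ex\|h_t\|^2+Cn\,a_{L'},\qquad\text{where }a_t=\Ex\|R_t\|_F^2 .
\end{equation}
Expanding the update of $R_t$ gives
\begin{equation}\label{eq:drop}
\|R_{t-1}\|_F^2-\|R_t\|_F^2\ge\frac{\|R_{t-1}^\top z_t\|^2}{\max\{\lambda_t,\|z_t\|^2\}}\ge\lambda_t\|h_t\|^2 .
\end{equation}
By \eqref{eq:cov} and a chi-square tail bound, $\delta:=\max_t\Ex[\|z_t\|^2\mathbf 1\{\|z_t\|^2>\lambda_*\}]\le C/L$. Moreover, $\Ex[z_tz_t^\top\mid z_1,\dots,z_{t-1}]\succeq I$. Hence \eqref{eq:drop} yields $a_{t-1}-a_t\ge(a_{t-1}-\delta)/\lambda_t$, and so
\[
a_t\le\delta+d\prod_{s\le t}(1-1/\lambda_s).
\]
In particular, $a_{L'}\le\delta+de^{-L/(4\lambda_*)}\le Cd/L$.

For $t<t_*$, we have $1-1/\lambda_t\le(\lambda_{t+1}/\lambda_t)^3$, so $a_t\le\delta+d(\lambda_{t+1}/\lambda_1)^3$. Also $1/\lambda_{t+1}-1/\lambda_t\le1/(3\lambda_{t+1}^2)$. Summation by parts in \eqref{eq:drop} now gives
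\[
\sum_t\Ex\|h_t\|^2\le\frac d{\lambda_1}+\sum_{t<t_*}a_t\Big(\frac1{\lambda_{t+1}}-\frac1{\lambda_t}\Big)\le\frac{2d}{\lambda_1}+\delta\le\frac{Cd}L .
\]
Substituting in \eqref{eq:recvar} completes the proof.
\end{proof}

We turn to the lower bound. From now on $B=0$, so the inputs carry no information and a system is just a matrix $A$. Consider $m$ rollouts of one system, and let $D=m(T+1)$. Collect all observed values of the $i$th state coordinate in a vector $\xi_i\in\R^D$. Let $J\in\R^{D\times D}$ delay each rollout by one step, inserting a zero at time $0$. Under the law $P_0$ of the system $A=0$, the vectors $\xi_1,\dots,\xi_n$ are independent and standard Gaussian. The likelihood ratio of $A$ with respect to $P_0$ is
\begin{equation}\label{eq:lr}
\cL_A=\exp\Big(\sum_{i,j}A_{ij}\,\xi_i^\top J\xi_j-\frac12\sum_i\Big\|\sum_jA_{ij}J\xi_j\Big\|^2\Big).
\end{equation}

Fix two coordinates $a\ne b$. The derivative of $\cL_A$ in $A_{ab}$ at zero is $\xi_a^\top J\xi_b$, which has variance $mT$. We will cancel most of this derivative using other systems, and leave a variance of order $m$. In what follows, $L^2$ norms are taken under $P_0$, and $\ev{\cdot}$ is formed from the $\nu=n-2$ matrices $H_i=\xi_i\xi_i^\top-I$ with $i\notin\{a,b\}$.

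Put $K=I+E$. A \emph{word} with $\ell$ letters is a product
\[
W=J_1N_1J_2\cdots N_{\ell-1}J_\ell,\qquad J_r\in\{J,J^\top\},\qquad
N_r=\begin{cases}E&\text{if }(J_r,J_{r+1})=(J^\top,J),\\ K&\text{otherwise.}\end{cases}
\]
Given weights $\theta_1,\dots,\theta_\ell$ and orthonormal vectors $v_0=e_a,v_1,\dots,v_{\ell-1},v_\ell=e_b$ in $\R^n$, the \emph{path system} of $W$ is
\begin{equation}\label{eq:path}
A=\sum_{r:\,J_r=J}\theta_rv_{r-1}v_r^\top+\sum_{r:\,J_r=J^\top}\theta_rv_rv_{r-1}^\top .
\end{equation}

\begin{lemma}\label{lem:path}
In \eqref{eq:path}, let $v_r=e_{i_r}$. The coefficient of $\theta_1\cdots\theta_\ell$ in the power series of $\cL_A$, averaged over distinct $i_1,\dots,i_{\ell-1}\notin\{a,b\}$, equals $\xi_a^\top\ev W\xi_b$.
\end{lemma}

\begin{proof}
The linear terms in the exponent of \eqref{eq:lr} are $\theta_r\xi_{i_{r-1}}^\top J_r\xi_{i_r}$. Terms containing $\theta_r^2$ do not affect the coefficient. A cross term arises only when a row of $A$ has two entries. This happens in row $i_r$ exactly when $(J_r,J_{r+1})=(J^\top,J)$, and the cross term is then $-\theta_r\theta_{r+1}\xi_{i_{r-1}}^\top J^\top J\xi_{i_{r+1}}$. Such pairs of letters are disjoint. Each pair contributes the factor
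\[
\xi_{i_{r-1}}^\top J^\top(\xi_{i_r}\xi_{i_r}^\top-I)J\xi_{i_{r+1}},
\]
and every other letter contributes its linear term. The coefficient is thus $\xi_a^\top W\xi_b$, with $N_r$ replaced by $H_{i_r}$ when $N_r=E$ and by $I+H_{i_r}$ when $N_r=K$. Expand the product and average. A subtuple of a uniformly random tuple of distinct indices is again such a tuple, which gives the claim.
\end{proof}

The following lemma is the central step. For $L<n$, define
\begin{equation}\label{eq:k}
k=\Big\lceil\frac{2\log n}{\log(n/L)}\Big\rceil .
\end{equation}

\begin{lemma}\label{lem:cancel}
There is a universal constant $c_0>0$ with the following property. If $L\le c_0n$, there is a signed sum $P$ of at most $8^k$ words, each with at most $4k$ letters, such that
\[
\|\ev P\|_{L^2}\le C\sqrt m .
\]
One term of $P$ is $+J$, and every other term has at least three letters.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Let $Y_0=Q_0=JKJ^\top$. For $v\ge1$, let
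\begin{equation}\label{eq:YQ}
Y_v=-JK\Big(\sum_{i+j=v-1}Q_iEQ_j\Big)KJ^\top,\qquad Q_v=Y_v-\sum_{i+j=v-1}Y_iEQ_j .
\end{equation}
By induction, $Y_v$ and $Q_v$ are signed sums of words that begin with $J$ and end with $J^\top$. Each of these words has at most $4v+2$ letters, and exactly $v$ of its factors $N_r$ equal $E$. Define
\[
P=J-JK\sum_{v<k}Q_v ,
\]
which is again a signed sum of words.

The generating functions that count the words in $Y_v$ and $Q_v$, with multiplicity, satisfy $y=1+sq^2$ and $q=y+syq$. At $s=1/8$, iterating these equations from zero preserves the bounds $y\le3/2$ and $q\le2$. So $Q_v$ has at most $2\cdot8^v$ words, and $P$ has at most $8^k$.

\emph{Step 2: cancellation for a cyclic shift.} Let $U$ shift each rollout cyclically by one step. Then $U$ is orthogonal, and $U-J$ has rank $m$ and norm $1$. A superscript $U$ will mean that the letters $J,J^\top$ are replaced by $U,U^\top$.

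All monomials in $Y_v^U$ and $Q_v^U$ have degree at least $v$. Hence $Y=\sum_vY_v^U$ and $Q=\sum_vQ_v^U$ are well defined formal power series in $E$. By \eqref{eq:YQ},
\[
Y=U(K-KQEQK)U^\top,\qquad Q=Y-YEQ .
\]
These equations determine $Y$ and $Q$ degree by degree. They are solved by $Y=I$ and $Q=K^{-1}=\sum_j(-E)^j$, because $U(K-E)U^\top=I$ and $I-EK^{-1}=K^{-1}$. Consequently $KQ=I$, and
\begin{equation}\label{eq:tail}
P^U=UK\sum_{v\ge k}Q_v^U\quad\text{has no component of degree less than }k .
\end{equation}

\emph{Step 3: norms.} Put $\varrho^2=(D+8k)/(n-2-4k)$. Consider a monomial of degree $r\le4k$ whose coefficients have norm at most one. By Lemma~\ref{lem:moment} with $g=\omega=1$, its image under $\ev\cdot$ has $L^2$ norm at most $\sqrt D\varrho^r$. If one coefficient has rank at most $m$, the bound improves to $\sqrt m\varrho^r$.

We have $D\le2L$ and $k\le2\log n+1$, so $\varrho^2\le4L/n+16k/n$. Since $1/n\le L/n\le c_0$, it follows that $(128\varrho)^2\le\sqrt{L/n}\le1/4$ for small $c_0$ and large $n$.

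Expanding every $K$ in $P^U$ gives at most $8^k2^{4k}=128^k$ monomials. By \eqref{eq:tail}, those of degree less than $k$ cancel. Using \eqref{eq:k}, we obtain
\[
\|\ev{P^U}\|_{L^2}^2\le D(128\varrho)^{2k}\le D(L/n)^{k/2}\le D/n\le1 .
\]

Now let $W$ be a word with $\ell$ letters and $v$ factors equal to $E$. Replace its letters one at a time. This writes $W-W^U$ as a sum of $\ell$ products, each containing $J-U$ or its transpose. Each product expands into at most $2^\ell$ monomials of degree at least $v$, and each of these has a coefficient of rank at most $m$. Therefore
\[
\|\ev{P-P^U}\|_{L^2}\le\sqrt m\Big(2+\sum_{v\ge0}2\cdot8^v(4v+3)2^{4v+3}\varrho^v\Big)\le C\sqrt m ,
\]
since $128\varrho\le1/2$. The triangle inequality completes the proof.
\end{proof}

Lemma~\ref{lem:cancel} concerns derivatives of the likelihood. We next realize these derivatives by actual systems.

\begin{proposition}\label{prop:measure}
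Let $L\le c_0n$, and put $\beta=n^4(C_0k/\varepsilon)^{12k}$ for a sufficiently large universal constant $C_0$. For each $a\ne b$, there is a signed measure $\mu_{ab}$ on $\{A\in\R^{n\times n}:\|A\|_F\le\varepsilon/10\}$, with total variation at most $\beta$, such that
\[
\int d\mu_{ab}=0,\qquad\int A\,d\mu_{ab}=e_ae_b^\top,\qquad \|f_{ab}\|_{L^2}^2\le Cm,\quad\text{where }f_{ab}=\int\cL_A\,d\mu_{ab}.
\]
Functions $f_{ab}$ that belong to different unordered pairs $\{a,b\}$ are orthogonal in $L^2(P_0)$.
\end{proposition}

\begin{proof}
Let $\ell_*=4k$ and $\tau_0=c_2\varepsilon/\ell_*$, where $c_2$ is a small universal constant. Fix a word $W$ of $P$ with $\ell$ letters. For $\tau\in\mathbb C$, let $A(\tau)$ be the following random path system. The vectors $v_1,\dots,v_{\ell-1}$ form a uniformly random orthonormal frame in $\{e_a,e_b\}^\perp$. The weights are $\theta_r=\sigma_r\alpha_r\tau$, where the $\sigma_r$ are independent uniform signs, $\alpha_r=1/n$ for $r\in\{1,\ell\}$, and $\alpha_r=1$ otherwise. Put $\alpha=\prod_r\alpha_r\ge n^{-2}$. For $|\tau|\le\tau_0$, we have $\|A(\tau)\|\le2\tau_0$ and $\|A(\tau)\|_F\le\varepsilon/10$.

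\emph{Step 1: a bound for complex $\tau$.} We claim that, for all signs and all $|\tau|\le\tau_0$,
\begin{equation}\label{eq:disc}
\|\Ex_v\cL_{A(\tau)}\|_{L^2}\le2 ,
\end{equation}
where $\Ex_v$ averages over the frame. For complex $A$, we define $\cL_A$ by analytic continuation of \eqref{eq:lr}.

Put $\Delta_A=(I-A\otimes J)^{-1}(I-A\otimes J)^{-\top}-I$. For real $A$, the data have covariance $I+\Delta_A$, which has determinant one. A Gaussian integral gives
\begin{equation}\label{eq:det}
\Ex_{P_0}\cL_A\cL_{A'}=\det(I-\Delta_A\Delta_{A'})^{-1/2}=\exp\sum_{j\ge1}\frac{\tr(\Delta_A\Delta_{A'})^j}{2j}
\end{equation}
when $\|A\|,\|A'\|<1/10$. By analyticity, this also holds for complex matrices of such norms.

The square of the left side of \eqref{eq:disc} is the average of \eqref{eq:det} with $A=A(\tau)$ and $A'=A(\bar\tau)$ built from independent frames $v$ and $v'$. Let $\Pi$ and $\Pi'$ be the projections onto the spans of these frames. Let $A^\circ$ be $A$ with $\theta_1$ and $\theta_\ell$ set to zero. Then $\|\Delta_A\|,\|\Delta_{A^\circ}\|\le6\tau_0$, and the resolvent identity gives
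\[
\|\Delta_A-\Delta_{A^\circ}\|_*\le C\|(A-A^\circ)\otimes J\|_*\le C\tau_0D/n\le C\tau_0 .
\]
So replacing $A,A'$ by $A^\circ,A'^\circ$ changes the exponent in \eqref{eq:det} by at most $C\tau_0$. Since $\Delta_{A^\circ}=(\Pi\otimes I)\Delta_{A^\circ}(\Pi\otimes I)$, and likewise for $A'^\circ$,
\[
|\tr(\Delta_{A^\circ}\Delta_{A'^\circ})^j|\le(6\tau_0)^{2j}D\|\Pi\Pi'\|_F^2 .
\]
The modulus of \eqref{eq:det} is therefore at most $\exp(C\tau_0+C\tau_0^2D\|\Pi\Pi'\|_F^2)$.

Now $\|\Pi\Pi'\|_F^2$ is a sum of at most $\ell_*^2$ terms $(v_r^\top v'_{r'})^2$. The moments of each term are bounded by those of $\chi^2_1/(n-2)$. By convexity, the average of \eqref{eq:det} is at most
\[
e^{C\tau_0}\,\Ex\exp\Big(C\tau_0^2\ell_*^2\frac D{n-2}\chi_1^2\Big)\le4
\]
for small $c_2$. This proves \eqref{eq:disc}.

\emph{Step 2: extracting the coefficient.} Define
\[
\varphi(\tau)=\tau^{-\ell}\,\Ex_{\sigma,v}\big[\sigma_1\cdots\sigma_\ell\,\cL_{A(\tau)}\big].
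\]
Averaging over the signs keeps only the terms that are odd in every $\theta_r$. Hence $\varphi$ is entire for each value of the data. Let $\mathcal O$ be the operator that averages a function of the data over all orthogonal changes of state coordinates fixing $e_a$ and $e_b$. It is a contraction on $L^2(P_0)$. By Lemma~\ref{lem:path},
\[
\varphi(0)=\alpha\,\mathcal O(\xi_a^\top\ev W\xi_b).
\]
By \eqref{eq:disc}, $\|\varphi(\tau)\|_{L^2}\le2\tau_0^{-\ell_*}$ on the circle $|\tau|=\tau_0$. Cauchy's formula and Minkowski's inequality then give
\[
\|\varphi^{(\ell_*)}(\tau)\|_{L^2}\le4(2\ell_*/\tau_0^2)^{\ell_*}\qquad\text{for }|\tau|\le\tau_0/2 .
\]
Set $\tau_1=\tau_0^2n^{-2/\ell_*}/(4\ell_*)$, so that $\ell_*\tau_1\le\tau_0/2$. Define a signed measure on real matrices by
\[
\mu_W=\frac1\alpha\sum_{j=1}^{\ell_*}(-1)^{j-1}\binom{\ell_*}j(j\tau_1)^{-\ell}\,\Ex_{\sigma,v}\big[\sigma_1\cdots\sigma_\ell\,\delta_{A(j\tau_1)}\big].
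\]
Up to sign, $\alpha\int\cL_A\,d\mu_W-\varphi(0)$ is the forward difference of $\varphi$ at zero, of order $\ell_*$ and step $\tau_1$. Such a difference is $\tau_1^{\ell_*}$ times an average of $\varphi^{(\ell_*)}$ over $[0,\ell_*\tau_1]$. Thus
\begin{equation}\label{eq:approx}
\Big\|\int\cL_A\,d\mu_W-\mathcal O(\xi_a^\top\ev W\xi_b)\Big\|_{L^2}\le4n^2\Big(\frac{2\ell_*\tau_1}{\tau_0^2}\Big)^{\ell_*}=4\cdot16^{-k}.
\end{equation}

\emph{Step 3: summing over words.} Let $\mu_{ab}$ be the sum of the measures $\mu_W$ over the words of $P$, with their signs. Its total variation is at most $8^kn^22^{\ell_*}\tau_1^{-\ell_*}\le\beta$. Since $\xi_a$, $\xi_b$ and $\ev P$ are independent, \eqref{eq:approx} and Lemma~\ref{lem:cancel} give
\[
\|f_{ab}\|_{L^2}\le\|\xi_a^\top\ev P\xi_b\|_{L^2}+2=\|\ev P\|_{L^2}+2\le C\sqrt m .
\]
Because of the random signs, every $\mu_W$ has total mass zero, and has first moment zero if $\ell\ge2$. For $W=J$, the first moment is $\sum_{j\ge1}(-1)^{j-1}\binom{\ell_*}je_ae_b^\top=e_ae_b^\top$.

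Finally, changing the sign of $\xi_a$ or of $\xi_b$ has the same effect as changing $\sigma_1$ or $\sigma_\ell$, respectively. So $f_{ab}$ is odd in $\xi_a$ and odd in $\xi_b$. It is even in every other $\xi_i$, by the invariance of the random frame. Orthogonality follows.
\end{proof}

\begin{proposition}\label{prop:lower}
The following lower bounds hold, with the convention $1/0=\infty$.
\begin{enumerate}
\item[(i)] $\cR\ge c\min\{n^2/(N_rT),\eta^2\}$.
\item[(ii)] If $N_pL\ge n$, then $\cR\ge cn^2/(N_rT+N_pL)$.
\item[(iii)] If $L\le c_0n$ and $N_p\ge n^4\beta^2$, then $\cR\ge cn^2/(N_rT+N_pm)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n'=\lfloor n/2\rfloor$. Consider the $n\times n$ matrices that have entries $\pm1$ in rows $1,\dots,n'$ and columns $n'+1,\dots,2n'$, and zeros elsewhere. At least half of them have spectral norm at most $C\sqrt n$ \cite[Theorem~5.39]{vershynin}. By Hoeffding's inequality, a Hamming ball of radius $n'^2/4$ contains at most a fraction $e^{-n'^2/8}$ of them. Greedy selection therefore gives a set $\cV$ with
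\[
|\cV|\ge\tfrac12e^{n'^2/8},\qquad\|V\|\le C\sqrt n,\qquad\|V-V'\|_F\ge n'\quad(V\ne V'\in\cV).
\]

We use Fano's inequality \cite[Chapter~2]{tsybakov} in the following form. Suppose that laws $\mathbb P_V$ satisfy ${\rm KL}(\mathbb P_V\|\mathbb Q)\le n'^2/20$ for some $\mathbb Q$ and all $V\in\cV$. Then, for $V$ uniform on $\cV$, every test errs with probability at least $1/2$. Hence, for every $s>0$ and every estimator $\tilde A$,
\begin{equation}\label{eq:fano}
\Ex\|\tilde A-sV\|_F^2\ge s^2n'^2/8 .
\end{equation}
We also note that if $\|A\|\le1/2$, the divergence of one rollout of $A$ from one rollout of the zero system is
\begin{equation}\label{eq:kl}
\frac12\sum_{t<T}\Ex\|Ax_t\|^2\le T\|A\|_F^2 .
\end{equation}

For (i), let the true system be $sV$ and let all auxiliary systems be zero, with $s^2=c\min\{1/(N_rT),\eta^2/n^2\}$. For (ii), let all systems equal $sV$, with $s^2=c/(N_rT+N_pL)$. For small $c$, these systems lie in $\cS$ and satisfy \eqref{eq:class}. Both claims follow from \eqref{eq:fano} and \eqref{eq:kl}.

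For (iii), we may assume $N_r\le N_pm$, since otherwise (ii) suffices. Put $s^2=c_3/(N_rT+N_pm)$, where $c_3\le1$ is a small constant. Sums over $(a,b)$ below run over the $n'\times n'$ block chosen above. Let $\psi$ be the sum of the measure $s\sum_{a,b}|\mu_{ab}|$ and its image under $A\mapsto-A$. Its total mass $\bar\psi$ is at most $2sn'^2\beta\le1/2$. For $V\in\cV\cup\{0\}$, define
\[
\pi_V=(1-\bar\psi)\delta_0+\psi+s\sum_{a,b}V_{ab}\,\mu_{ab}.
\]
By Proposition~\ref{prop:measure}, $\pi_V$ is a probability measure with mean $sV$.

Draw $A_1,\dots,A_{N_p}$ independently from $\pi_V$, and let the true system $\bar A$ be their average. Every realization lies in $\cS$ and satisfies \eqref{eq:class}, even with $\eta=0$. Moreover,
\begin{equation}\label{eq:mean}
\Ex\|\bar A-sV\|_F^2\le1/N_p .
\end{equation}

The data of one auxiliary system have density $p_V=\int\cL_A\,d\pi_V$ with respect to $P_0$, and $p_0\ge1/2$. Bounding the Kullback--Leibler divergence by the chi-square divergence, and using orthogonality, we get
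\[
{\rm KL}(p_V\|p_0)\le2\|p_V-p_0\|_{L^2}^2=2s^2\sum_{a,b}\|f_{ab}\|_{L^2}^2\le Cs^2n^2m .
\]
Let $\mathbb P_V$ be the law of all the data. Under $\mathbb Q$, let the auxiliary data sets be independent with density $p_0$, and let the true rollouts come independently from the zero system. The chain rule, convexity, \eqref{eq:kl} and \eqref{eq:mean} give
\[
{\rm KL}(\mathbb P_V\|\mathbb Q)\le CN_ps^2n^2m+N_rT\Big(s^2n^2+\frac1{N_p}\Big)\le Cc_3n^2+L\le\frac{n'^2}{20}.
\]
By \eqref{eq:fano} and \eqref{eq:mean}, $\cR\ge s^2n'^2/16-1/N_p$. Since $s^2\ge c_3/(2N_pL)\ge c_3/(2N_pn)$, the second term is at most half of the first for large $n$.
\end{proof}

\subsection{Main Results and Insights}

For $\mathcal I>0$, define
\[
r(\mathcal I)=\min\Big\{\underbrace{\frac{n^2}{N_rT}}_{\text{true data}},\ \ \underbrace{\eta^2+\frac{n^2}{N_p\,\mathcal I}}_{\text{population data}}\Big\}.
\]
This is the error one would expect if each auxiliary system were worth $\mathcal I$ transitions of the average system.

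\begin{theorem}\label{thm:main}
Let $0\le p\le n$, $0<\varepsilon\le\rho$, $0\le\eta\le\varepsilon\sqrt n$ and $N_r\ge0$. The following statements hold with constants that depend only on $\kappa$ and $\rho$.
\begin{enumerate}
\item[(a)] If $mT\le c_0n$ and $N_p\ge n^{12}(C_0k/\varepsilon)^{24k}$, with $k$ as in \eqref{eq:k}, then $\cR\asymp r(m)$.
\item[(b)] If $mT\ge C_1n$ and $N_p\le\exp(c_1\sqrt{mT})$, then $\cR\asymp r(mT)$.
\item[(c)] If $m\ge2$ and $mT\ge C_1n\log n$, then $\cR\asymp r(mT)$ for every $N_p\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the upper bounds. The true data alone give an error of at most $Cn^2/(N_rT)$. If $N_rT\ge C_1n$, this follows from Proposition~\ref{prop:alg} applied to one system with $N_r$ rollouts. Otherwise the zero estimate suffices, since $\|\bar\Theta\|_F^2\le4\kappa^2n$.

By Propositions~\ref{prop:alg} and~\ref{prop:unbiased}, the population data give an estimate of $\Theta_{\av}$ with mean squared error at most $Cn^2/(N_p\mathcal I)$. In case (a), $\mathcal I=m$ and we average \eqref{eq:first}. In case (b), $\mathcal I=mT$ and we use Algorithm~\ref{alg}. In case (c), $\mathcal I=mT$ and we average \eqref{eq:rec}. As an estimate of $\bar\Theta$, each has error at most $2\eta^2+Cn^2/(N_p\mathcal I)$. Choosing the data source with the smaller bound gives $\cR\le Cr(\mathcal I)$.

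For the lower bounds, use parts (i) and (iii) of Proposition~\ref{prop:lower} in case (a), and parts (i) and (ii) in cases (b) and (c). They give
\[
\cR\ge c\max\Big\{\min\Big\{\frac{n^2}{N_rT},\eta^2\Big\},\ \frac{n^2}{N_rT+N_p\mathcal I}\Big\}\ge\frac c4\,r(\mathcal I).\qedhere
\]
\end{proof}

The transition is easiest to see when each system is observed once.

\begin{coro}\label{cor:one}
Let $m=1$, $N_r=0$ and $\eta=0$, and fix $\varepsilon\in(0,\rho]$. There is a constant $C_\varepsilon$ such that, whenever $n^{C_\varepsilon\log\log n}\le N_p\le e^{c\sqrt n}$,
\[
\cR\asymp\frac{n^2}{N_p}\quad\text{for }T\le c_0n,\qquad\qquad\cR\asymp\frac{n^2}{N_pT}\quad\text{for }T\ge C_1n .
\]
For $T\le n/\log n$, the first statement holds for all $N_p\ge n^{C_\varepsilon}$.
\end{coro}

\begin{proof}
For $T\le c_0n$, we have $k\le2\log n+1$. For $T\le n/\log n$, we have $k\le2\log n/\log\log n+1$. Substitute these bounds in Theorem~\ref{thm:main}.
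\end{proof}

\begin{remark}\textbf{Interpretation of Theorem~\ref{thm:main}.}
The heterogeneity $\varepsilon$ appears in none of the rates. Only the systematic offset $\eta$ produces a lasting bias. The role of $\varepsilon$ is to set the population size beyond which (a) applies. Some condition of this kind is necessary. Indeed, if $\varepsilon=0$, all auxiliary rollouts come from one system, and Proposition~\ref{prop:alg} gives the rate $n^2/(N_pmT)$ for every $T$. The lower bound also transfers to the spectral norm used in \cite{xin22,fedsysid}. Since $\|\cdot\|_F^2\le n\|\cdot\|^2$, the worst-case mean squared spectral error in case (a) is at least $c\,r(m)/n$.
\end{remark}

\begin{remark}\textbf{Why only the first transition counts.}
The first correction in Lemma~\ref{lem:cancel} is the word $JKJKJ^\top$. In its path system, one state direction drives coordinate $b$ after one step and coordinate $a$ after two. This imitates a direct effect of $b$ on $a$ at all times except $t=0$, when $b$ has not yet been driven. The confounding direction is observed, but it changes from system to system, and a short record cannot locate it. Longer words remove the traces that it leaves, and each further order gains a factor of order $\sqrt{(mT+k)/n}$.

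The two sides of the theorem mirror each other. The lower bound inverts a Gram matrix indexed by time, using the $n$ coordinates as samples. Algorithm~\ref{alg} inverts a Gram matrix indexed by coordinates, using the $mT$ transitions as samples. The first series converges when $mT\ll n$, and the second when $mT\gg n$.
\end{remark}

The construction also has a consequence for a single system.

\begin{coro}\label{cor:unbiased}
Let $mT\le c_0n$ and $a\ne b$. Suppose that an estimator $\tilde A_{ab}$, based on $m$ rollouts, is unbiased for $A_{ab}$ whenever $B=0$ and $A$ lies in some neighborhood of zero. Then its variance at $A=0$ is at least $c/m$, although the Cram\'er--Rao bound there is $1/(mT)$.
\end{coro}

\begin{proof}
We may assume that the variance is finite. Choose $\varepsilon$ so small that $\mu_{ab}$ is supported in the neighborhood. By Proposition~\ref{prop:measure}, Fubini's theorem and the Cauchy--Schwarz inequality,
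\[
1=\int A_{ab}\,d\mu_{ab}=\Ex_{P_0}[\tilde A_{ab}f_{ab}]\le C\sqrt m\,\|\tilde A_{ab}\|_{L^2}.\qedhere
\]
\end{proof}

\section{Scenarios for System Identification from a Population}

We illustrate the results analytically in three situations, taking $\eta=0$.

\subsection{Scenario 1: $N_r$ is fixed and $N_p$ is increasing}

Let $\bar A=\bar aI$ with $\bar a>0$ and $\bar a+\varepsilon\le\rho$. Let half of the population have $A=(\bar a+\varepsilon)I$ and half have $A=(\bar a-\varepsilon)I$, with $B=0$ throughout. The state variances at time $t$ are $\gamma_t^\pm=\sum_{j=0}^t(\bar a\pm\varepsilon)^{2j}$. Weighted least squares, as in \cite{xin22}, gives weight $q_t$ to the auxiliary transitions at time $t$. For fixed weights, not all zero, the law of large numbers shows that its estimate of $\bar A$ converges to
\[
\Big(\bar a+\varepsilon\,\frac{\sum_tq_t(\gamma_t^+-\gamma_t^-)}{\sum_tq_t(\gamma_t^++\gamma_t^-)}\Big)I .
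\]
This differs from $\bar A$ as soon as $q_t>0$ for some $t\ge1$, because the more persistent systems excite themselves more and so receive more weight.

\textbf{Key Takeaway:} With fixed weights, least squares avoids this bias only by discarding the later transitions. When $mT\le c_0n$, no method has a better worst-case rate. When $m\ge2$ and $mT\ge C_1n\log n$, the recursion \eqref{eq:rec} gains a factor of order $T$.

\subsection{Scenario 2: Both $N_r$ and $N_p$ are large}

In case (a) of Theorem~\ref{thm:main}, the error is of order $n^2/(N_rT+N_pm)$. In cases (b) and (c), it is of order $n^2/(N_rT+N_pmT)$.

\textbf{Key Takeaway:} Below the threshold, it takes about $T$ auxiliary rollouts to replace one true rollout. Above it, a constant number is enough.

\subsection{Scenario 3: The budget $L$ per system is fixed}

Suppose that the experimenter can choose how often to restart each system. If $L\le c_0n$, the population error is of order $n^2/(N_pm)$. Taking $L$ rollouts of length one is then better, by a factor of order $L$, than taking one rollout of length $L$. In case (b), the error is of order $n^2/(N_pL)$ however the budget is divided.

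\textbf{Key Takeaway:} A small budget per system should be spent on restarts. With a budget above a constant multiple of the dimension, restarts no longer affect the rate.

\section{Conclusion and future work}

We determined the minimax rate for identifying a stable linear system from a large population of similar systems, on both sides of a threshold at $mT\asymp n$. Below the threshold only the restarts count, and above it every transition counts.

Several cases are not covered. We have not located the threshold within the interval $[c_0n,C_1n]$, and we have not optimized the constants or the population size in Theorem~\ref{thm:main}(a). For smaller populations, the dependence of the rate on $\varepsilon$ remains open. Above the threshold, populations larger than $\exp(c_1\sqrt{mT})$ are handled only under the conditions of Theorem~\ref{thm:main}(c). Our hard instances lie near the zero system, and a lower bound around every nominal system would be of interest. It would also be useful to reach the threshold in polynomial time and to treat marginally stable systems.

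\end{document}
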